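# Sparse regression beyond the 50% breakdown point for generic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized trimmed regression estimators can remain bounded when most observations are outliers. This paper asks whether the coefficients can then also be estimated accurately and quickly. For worst-case contamination, the known computational lower bounds indicate that they cannot. We show that they can when the contamination is not tailored to the direction of the coefficient vector. The good observations, a fraction of at least $\alpha$, have standard normal predictors and normal errors. The direction of the coefficient vector is uniformly distributed on a support of size $k$, where $k$ is at least polylogarithmic in $np$ and polynomial in $1/\alpha$. The outliers follow an arbitrary distribution, which may depend on the support and on the length of the vector. For every $\alpha>0$, an algorithm with cost linear in the dimension $p$ and polynomial in the sample size $n$ then returns a short list containing an accurate estimate. It needs $k$ observations, up to a factor polynomial in $\log(np)$, $1/\alpha$ and the accuracy. This remains true if the contamination carries nearly $k$ nats of information on the direction. If it carries none, the error is a small fraction of the noise level, and least trimmed squares selects a single robust estimate at any contamination level below 50%.

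## 1. Introduction

Data sets with many predictors often contain outliers, and those in the predictor space are the hardest to deal with. Consider the regression model

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\beta\in\mathbb R^p$ has $k$ nonzero entries. Alfons, Croux and Gelper (2013) combined the least trimmed squares (LTS) criterion of Rousseeuw (1984), the sum of the $h$ smallest squared residuals, with an $L_1$ penalty. They proved that the breakdown point of this sparse LTS estimator is $(n-h+1)/n$ in every dimension. They noted that it can even exceed 50%, but did not pursue this case. Their theorem says that the exact minimizer stays bounded. It leaves open whether a fast procedure can get close to $\beta$, at such contamination levels and with about as many observations as the lasso needs.

Later work has been discouraging. With leverage points, the method of Chen, Caramanis and Mannor (2013) tolerates a fraction of outliers that vanishes as $k$ grows. The polynomial-time methods that tolerate a small constant fraction need about $k^2$ observations [Balakrishnan et al. (2017), Liu et al. (2020), Liu and Novikov (2024)], and there is formal evidence that this is necessary [Brennan and Bresler (2020), Liu and Novikov (2024)]. Even for a sparse mean, the fastest such methods are superlinear in $p$ [Pensia (2024), Iakovidis and Pensia (2026)].

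If only a fraction $\alpha\le 1/2$ of the data is good, one can at best hope for a list of candidates. For nonsparse regression with standard normal predictors, Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) compute such a list with sample size and time $p^{\mathrm{poly}(1/\alpha)}$. Diakonikolas et al. (2021) show that statistical query algorithms cannot avoid an exponent of this kind.

All these lower bounds use outliers that are constructed from $\beta$ so as to cancel moments of the good data. Many sources of outliers, such as a second population or a faulty instrument, have no such access to $\beta$. We prove that, for generic coefficients, none of the above barriers survives without it. An arbitrarily large majority of arbitrary leverage points can be handled with a sample size nearly linear in $k$ and polynomial in $1/\alpha$, at a cost linear in $p$. To our knowledge, the result is new also in the nonsparse case $k=p$.

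Earlier results with a polynomial dependence on $1/\alpha$ restrict the form of the outliers or of the data. Suggala et al. (2019) and d'Orsi, Novikov and Steurer (2021) allow independent additive errors in most responses, but require clean predictors. Das et al. (2023) require data in batches that are entirely good or bad. The closest methods are those for mixtures of regressions by Yi, Caramanis and Sanghavi (2016) and Zhong, Jain and Dhillon (2016), in which every component follows a linear model with normal predictors. From them we take the plan of reducing the dimension with second moments and separating components with third moments. The difficulty here is that the moments of the outliers are arbitrary, and that cleaning them makes them depend on $\beta$. Generic coefficients have been used to avoid worst-case barriers in other problems [e.g., Candès and Plan (2009), Kalai, Samorodnitsky and Teng (2009)].

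Section 2 states the results. The algorithm is described in Section 3, and Section 4 adds a reweighting step and concentration steps. Section 5 specifies the tuning parameters and the selection of a final estimate. Section 6 counts operations and Section 7 concludes.

## 2. Breakdown point

Fix an unknown set $S\subseteq\{1,\dots,p\}$ of size $k$, and unknown numbers $R>0$, $\sigma\ge0$ and $\alpha_*\in[\alpha,1]$. Let $P_\beta$ be the distribution of $(x,y)$ in (1.1) with independent $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$. We make the following assumptions.

1. The vector $\beta$ is uniformly distributed on the sphere of radius $R$ in $\mathbb R^S$.
2. The outlier distribution $Q_Z$ on $\mathbb R^{p+1}$ is an arbitrary function of $S$, $R$, $\sigma$ and a random variable $Z$, which may depend on $\beta$.
3. Given $(\beta,Z)$, the $n$ observations are drawn independently from $\alpha_*P_\beta+(1-\alpha_*)Q_Z$.

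The mutual information $I(\beta;Z)$ measures how far the outliers are tailored to the coefficients. No moment or shape condition is placed on $Q_Z$. The algorithms receive the data, $k$, $\alpha$ and an accuracy $\eta\in(0,1/2]$. Put

$$F=\frac{\log(np)}{\alpha\eta}.$$

All proofs are given in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under assumptions 1–3, suppose that*

$$k\ge F^C,\qquad n\ge kF^C,\qquad I(\beta;Z)\le k/F^C. \tag{2.1}$$

*Then the algorithm of Section 3 uses $p\,n^{O(1)}$ arithmetic operations and returns at most $F^C$ vectors. With probability at least $1-\eta$, one of them satisfies*

$$\|\hat\beta-\beta\|_2\le\eta\,(\|\beta\|_2+\sigma).$$

Describing the direction of $\beta$ to constant accuracy takes of order $k$ nats. The last condition in (2.1) thus allows all of this information up to a factor $F^C$.

The bound in Theorem 1 grows with the signal. For contamination that is independent of the direction, this dependence can be removed.

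**Theorem 2.** *Under assumptions 1–3, suppose that $Z$ is independent of $\beta$, that $k\ge F^C$ and that $n\ge kF^C$, for a sufficiently large absolute constant $C$. With $s\ge1$ concentration steps, the algorithm of Section 4 uses $s\,p\,n^{O(1)}$ operations and returns at most $F^C$ vectors. With probability at least $1-\eta$, one of them satisfies*

$$\|\hat\beta-\beta\|_2\le D:=\eta\sigma+2^{-s}\|\beta\|_2 .$$

The best candidate therefore has no bias term of order $(1-\alpha)\sigma$, and for $\sigma=0$ it converges geometrically to $\beta$. By conditioning on $\|\beta\|_2$, the theorem covers independent centered normal coefficients with a common variance.

A list cannot be avoided for $\alpha\le1/2$, since the outliers may follow other regression models of the same kind. It can be shortened by the rules of Section 5.

**Corollary 1.** *Under the conditions of Theorem 2, each of the following holds with probability at least $1-2\eta$.*

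*(a) If $\alpha=1/2+a$ with $a\ge\eta$, the candidate selected by LTS has error $O(a^{-3/2}(\sigma+D))$.*

*(b) For any $\alpha$, repeated LTS selects at most $4/\alpha$ candidates, one of which has error $O(\alpha^{-3/2}(\sigma+D))$.*

*(c) Given $O(\eta^{-4}\log F)$ further observations known to come from $P_\beta$, least squares selects one candidate with error at most $2\eta\sigma+2D$.*

Part (a) gives a single estimator whose error is of the order of the noise level at every fixed contamination level below 50%. In this sense its breakdown point at the model is maximal. By part (c), a number of verified observations that is almost free of the dimension gives a single accurate estimate at any level below 100%. The use of verified data to select from a list is due to Charikar, Steinhardt and Valiant (2017).

## 3. Algorithm

The sample is split into six batches of equal size, numbered $0,\dots,5$. From now on $n$ denotes the batch size. Put $L=C_0\log(np)$ for a large constant $C_0$, and $\gamma=\alpha\eta/L$. The remaining parameters are listed in (5.1).

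In batches 1–4, every observation carries a weight $w_i$. It starts at $0$ if $\|x_i\|_\infty>\sqrt L$, and at $1$ otherwise. We write $\langle f\rangle=n^{-1}\sum_iw_if(x_i,y_i)$ for the weighted mean over the current batch.

Weights are lowered by the standard filter of algorithmic robust statistics [see Diakonikolas and Kane (2023)]. An *update* with scores $a_i\ge0$ multiplies each positive weight $w_i$ by $1-a_i/\max\{a_l:w_l>0\}$. To *filter* a vector-valued feature $h(x)$ at level $\lambda$ means the following: as long as $\|\langle hh'\rangle\|>\lambda$, take a leading unit eigenvector $v$ and update with scores $(v'h(x_i))^2$. As in Pensia, Jog and Loh (2020), this does not use the responses.

*Step 1: screening (batch 1).* Assign the predictors independently to sets $P_0,P_1,P_2$, with probabilities $\delta$, $(1-\delta)/2$ and $(1-\delta)/2$. Let $z=\langle\operatorname{sign}(y)x\rangle$. As long as the $m$ largest entries of $z$ within $P_0$, in absolute value, have Euclidean norm above $2K_1$, normalize them to a unit vector $v$, update with scores $|v'x_i|$, and recompute $z$. Then put

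$$T=\{j\notin P_0:|z_j|>2\tau\},\qquad T_1=T\cap P_1,\qquad T_2=T\cap P_2 .$$

If $|T|>d$, return the zero vector. The restrictions of a vector $x$ to $T_1$ and $T_2$ are denoted by $x^{(1)}$ and $x^{(2)}$.

This step is marginal screening [Fan and Lv (2008)], with the weights learned from predictors that are then set aside. As a consequence, $T$ reveals little about the direction of $\beta$.

For $j=1,2,3$, let $h_j(x)$ be the vector of all orthonormal Hermite polynomials of total degree $j$ in $x_T$. Let $h_0(x)=((x_l^2-1)/\sqrt2)_{l\in T}$. For a large constant $C_1$, put

$$\kappa_0=\kappa_1=C_1,\qquad \kappa_j=C_1\{1+L(dL)^j/n\},\quad j=2,3 .$$

The next two steps are carried out for every *trial scale* $t$ among the first $\lceil\gamma^{-2}\rceil$ absolute responses of batch 0.

*Step 2: dimension reduction (batch 2).* Filter $h_j$ at level $K_2\kappa_j$ for $j=1,2,3$. With $\psi(y)=1\{|y|>t\}$, compute the penalized regression on interactions

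$$\hat\Lambda=\operatorname*{argmin}_{\Lambda\in\mathbb R^{T_1\times T_2}}\ \tfrac12\big\langle(\psi(y)-x^{(1)\prime}\Lambda x^{(2)})^2\big\rangle+\omega^2\|\Lambda\|_*+\tfrac12\|\Lambda\|_F^2, \tag{3.1}$$

where $\|\cdot\|_*$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms. Write

$$N(\Lambda)=\begin{pmatrix}0&\Lambda\\ \Lambda'&0\end{pmatrix}.$$

For every $r\le2\gamma^{-6}$, let $V$ be an orthonormal basis of the span of the $r$ leading eigenvectors of $N(\hat\Lambda)$, and carry out Step 3.

The fit (3.1) is not robust in the usual sense, since the outliers may dominate it. What matters is that their effect on $\hat\Lambda$ is bounded in Frobenius norm, and that it separates additively from the effect of $\beta$.

*Step 3: separation (batch 3).* Filter $h_0$ and $h_1$ at level $K_3C_1$. For $z,\xi\in\mathbb R^r$, define

$$H(z,\xi)=(\xi'z)(zz'-I)-\xi z'-z\xi',\qquad \chi(z)=\min\{1,(2-\|z\|^2/M^2)_+\}.$$

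Thus $H$ is the third Hermite tensor contracted with $\xi$. Draw $\xi\sim N(0,I_r)$ and compute

$$\Theta(\xi)=\big\langle\operatorname{sign}(y)\,\chi(V'x_T)\,H(V'x_T,\xi)\big\rangle .$$

For every vector $v$ in an orthonormal eigenbasis of $\Theta(\xi)$ and every integer $|j|\le2/\gamma$, add $j\gamma t\,Vv$ to the list. The zero vector is added as well. Diagonalizing a random contraction is a classical device in tensor decomposition [Leurgans, Ross and Abel (1993)].

## 4. Reweighting and concentration steps

Outliers that are independent of $\beta$ rarely lie very close to the true hyperplane. At a high signal-to-noise ratio, a reweighting step based on an accurate candidate therefore turns the good observations into an overwhelming majority.

Run the algorithm of Section 3 with $\eta_1^2$ in place of $\eta$, and keep its list. For every candidate $b_0$ and trial scale $t$ of that run, proceed as follows on batch 4. Filter $h_0$ and $h_1$ at level $KC_1$. Then set

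$$w_i=0\quad\text{if}\quad|y_i-x_i'b_0|>\sqrt{\eta_1}\,t. \tag{4.1}$$

Start from the vector $b$ that retains the $k$ largest entries of $b_0$ in absolute value. The following step is a variant of the concentration step of Rousseeuw and Van Driessen (2006), with hard thresholding as in Bhatia, Jain and Kar (2015).

1. Compute $r_i=y_i-x_i'b$. Let $q\ge0$ be the smallest number for which the observations with $|r_i|>q$ have total weight at most $2\epsilon n$.
2. Put $g=\sum_{|r_i|\le q}w_ir_ix_i\big/\sum_iw_i$. Let $b^+$ retain the $k$ largest entries of $b+g$ in absolute value. Let $J$ consist of their indices and the support of $b$.
3. If $\|\langle x_Jx_J'\rangle\|>2K$, filter $x_J$ at level $2K$ and repeat the step with the same $b$. Otherwise replace $b$ by $b^+$.

After $s$ completed steps, add $b$ to the list. A run in which all weights vanish is abandoned.

## 5. Choice of the tuning parameters and of the final estimate

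The parameters of Section 3 are

$$\begin{gathered}M=\gamma^{-25},\quad K_3=\gamma^{-91},\quad\omega=\gamma^{124},\quad K_2=\omega^{-5},\quad\delta=\omega^{17},\\ K_1=\gamma^{-2},\quad\tau=\delta\gamma^2/\sqrt k,\quad m=\lceil5K_1^2/\tau^2\rceil,\quad d=\lceil m/(\gamma\delta)\rceil.\end{gathered}\tag{5.1}$$

Those of Section 4 are $K=\gamma^{-3}$, $\epsilon=\gamma^8$ and $\eta_1=\gamma^{20}$. These values are chosen to keep the proofs short. Note that $d/k$ is bounded by a fixed power of $1/\gamma$.

The selection in Corollary 1 uses batch 5. In part (a), we take the candidate with the smallest LTS criterion for $h=\lceil n/2\rceil$. In part (b), we take $h=\lceil\alpha n/4\rceil$, select the best candidate, and delete the $h$ observations that enter its criterion. This is repeated until fewer than $h$ observations remain. In part (c), we minimize the residual sum of squares on the verified observations.

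## 6. Computational details

Each update sets at least one weight to zero, so a pass through a batch involves at most $n$ updates. All $p$ predictors are needed only for the initial weights, the residuals, and the vectors $z$ and $g$. Each of these takes $O(np)$ operations, and no $p\times p$ matrix is formed.

All other computations involve at most $d\le n$ predictors and take $n^{O(1)}$ operations. The strongly convex problem (3.1) need only be solved to Frobenius accuracy $\omega$. Since the number of candidates is at most $F^C\le n$, the operation counts in Theorems 1 and 2 follow.

## 7. Conclusions and discussion

For generic coefficients and standard normal predictors, a breakdown point above 50% can be combined with accurate estimation and polynomial-time computation. The requirement of $k^2$ observations and the exponent that grows with $1/\alpha$ both disappear, unless the outliers carry substantial information on the direction of $\beta$. Knowledge of the support does not help the contamination.

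The results are theoretical. The exponent $C$ is far too large for (5.1) to be of practical use, and no simulation study is offered. The proofs do not cover small $k$, predictors with unknown covariance matrix, or outliers obtained by altering the responses of good observations, which do depend on $\beta$. These cases remain open.

## Appendix: Proofs

### A.1. Conventions and tools

Let $G$ be the set of good observations in the current batch, and let $\nu^2=R^2+\sigma^2$. Unmarked norms are Euclidean or operator norms. The constants in $O(\cdot)$ and $\lesssim$ are absolute and do not depend on $C_0$. We have $L\le1/\gamma$, and $\gamma/\alpha$ and $\gamma/\eta$ are as small as we wish. By the choice of $C$, both $k$ and $n/k$ exceed any required fixed power of $1/\gamma$.

An event is called *typical* if it has probability $1-O(\gamma)$. We intersect only a bounded number of such events.

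Besides the Davis–Kahan, Donsker–Varadhan and Gaussian Poincaré inequalities, we use the following results.

- **(T1)** Let $Y_i$ be independent positive semidefinite matrices of dimension at most $(np)^3$ with $\|Y_i\|\le b$. Then $\|\sum Y_i\|\le2\|\sum EY_i\|+bL$ with probability at least $1-1/n$ [Tropp (2012)].
- **(T2)** For fixed $d_1\times d_2$ matrices $A_a$ and independent standard normal $g_a$, $E\|\sum g_aA_a\|\lesssim\sqrt{\log(d_1+d_2)}\,\max(\|\sum A_aA_a'\|,\|\sum A_a'A_a\|)^{1/2}$ [Tropp (2012)].
- **(T3)** For any seminorm $|\cdot|$ on $\mathbb R^n$, the Euclidean unit ball is covered by $\exp\{O((E|g|)^2/\rho^2)\}$ balls of $|\cdot|$-radius $\rho$, where $g\sim N(0,I_n)$ [Pajor and Tomczak-Jaegermann (1986)].
- **(T4)** A random vector whose law has Kullback–Leibler divergence $\mathcal D$ from $N(0,I)$ can be coupled to a standard normal vector with mean squared distance at most $2\mathcal D$ [Talagrand (1996)].

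Write $\varepsilon_i=\sigma\bar\varepsilon_i$ and $\bar x_i=(x_i',\bar\varepsilon_i)'\sim N(0,I_{p+1})$ for $i\in G$. With probability $1-O(1/n)$, all entries of these vectors are at most $\sqrt L$ in absolute value. We may therefore analyze the algorithm in which every good observation starts with weight 1.

With the same probability, the following bounds hold for all $j\le n/L$, all $j$-sparse unit vectors $v$ and all $c_i\in[0,1]$:

$$\Big|\frac1n\sum_{G}\{(v'\bar x_i)^2-1\}\Big|\lesssim\sqrt{\frac{jL}n},\qquad \sum_Gc_i(v'\bar x_i)^2\lesssim\Big(j+\sum_Gc_i\Big)L. \tag{A.1}$$

They follow from the singular value bounds for normal matrices, a union bound over submatrices, and convexity in $(c_i)$.

Vectors with entries bounded by $\sqrt L$ satisfy $\|h_0\|^2\le dL^2$ and $\|h_j\|^2\lesssim(dL)^j$ for $j\ge1$. Hence (T1), applied to the truncated features, shows that in batches 2–4, with probability $1-O(1/n)$,

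$$\Big\|\frac1n\sum_Gh_j(x_i)h_j(x_i)'\Big\|\le\kappa_j,\qquad j=0,\dots,3. \tag{A.2}$$

**Lemma 1.** *Under (A.1) and (A.2), the lost weight $\sum_G(1-w_i)$ is at most $n/K_1$, $n/K_2$ and $n/K_3$ in batches 1, 2 and 3. In batch 4 it is at most $n/K$, provided that (4.1) removes no good observation.*

*Proof.* Let $K_*$ be the constant of the batch. By (A.1) and (A.2), every update has $\sum_iw_ia_i\ge K_*\sum_Ga_i$. So at most a fraction $1/K_*$ of the weight that it removes is good. At most $n$ is removed in total. ∎

If $R\le\eta\sigma$, the zero vector satisfies Theorem 1. In Sections A.2–A.4 we may therefore assume that $R\ge\gamma\nu$.

Typically, one of the trial scales comes from a good observation and lies in $[\nu/2,\nu]$. We fix the first such $t$. Good responses are $N(0,\nu^2)$ whatever the direction of $\beta$, so $t$ is independent of $(\beta,Z)$ and of the other batches.

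### A.2. Screening

**Lemma 2.** *There are a $\sigma$-field $\mathcal H$, which determines $Z$, the partition and $T$, and a random vector $u$ with the following properties.*

*(i) The vector $u$ is supported on $S'=S\cap T$. It has independent $N(0,1/k)$ entries there, conditionally on $\mathcal H$ and on the sets $G$, the predictors and the outlying responses of all later batches.*

*(ii) Typically, $|T|\le d$, $|S\setminus T|\le\omega k$ and $\|\beta/R-u\|\le\omega^4$.*

*(iii) If $Z$ is independent of $\beta$, then typically $S\setminus T\subseteq(S\cap P_0)\cup U^\circ$. Here $U^\circ$ is a random set that, conditionally on a $\sigma$-field determining $Z$, contains the elements of $S$ independently with probabilities at most $\delta$.*

*Proof.* We first bound $|T|$. Let $X$ be the predictor matrix of batch 1, with the rows of initial weight zero replaced by zeros. Its columns have norm at most $\sqrt{nL}$. The final vector $z$ belongs to $\{X'v/n:\|v\|\le\sqrt n\}$. By (T3), this set has a $\tau/2$-net in the maximum norm of size $\exp\{O(L^2/\tau^2)\}$, chosen independently of $P_0$.

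For a point $c$ of the net, put $J_c=\{j:|c_j|>3\tau/2\}$. If $|J_c|>d$, then $|J_c\cap P_0|\ge\delta d/2\ge m$, except with probability $e^{-\delta d/8}$. By (5.1), this typically holds for all $c$ simultaneously. For the point $c$ nearest to $z$,

$$T\subseteq J_c\subseteq\{j:|z_j|>\tau\}.$$

By the stopping rule, the last set has fewer than $m$ elements in $P_0$. Hence $|T|\le d$.

Next, let $S_1=S\setminus P_0$, $k_1=|S_1|$, $R_1=\|\beta_{S_1}\|$ and $\nu_1^2=R_1^2+\sigma^2$. Let $\zeta$ be $\beta_{S_1}/R_1$ multiplied by an independent $\chi_{k_1}$ variable. Given the partition and $\beta_{P_0}$, the vector $\zeta$ is standard normal.

Let $\mathcal F$ be generated by $Z$, the partition, $\beta_{P_0}$, the set $G$, and all data of batch 1 except the entries $x_{ij}$ with $i\in G$ and $j\in S_1$. The law of these data depends on $(\beta,Z)$ only through $(\beta_{P_0},Z)$. By the chain rule, the mean divergence of the conditional law of $\zeta$ given $\mathcal F$ from $N(0,I)$ is therefore at most $I(\beta;Z)\le\delta k$.

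The weights depend on the good observations only through $(x_{iP_0},y_i)$. Put $\tilde y_i=y_i-x_{iP_0}'\beta_{P_0}$. Given $\beta$ and $(x_{iP_0},y_i)$, a good entry $x_{ij}$ with $j\in S_1$ is normal, with mean $\beta_j\tilde y_i/\nu_1^2$ and variance at most 1. Thus, with probability $1-O(1/n)$, for all $j\in S_1$,

$$z_j=\mu\beta_j+f_j+O(\sqrt{L/n}),\qquad \mu=\frac1{n\nu_1^2}\sum_Gw_i\operatorname{sign}(y_i)\tilde y_i .$$

Here $f_j$ is the contribution of the outliers, and both $f_j$ and $\mu$ are $\mathcal F$-measurable.

With probability $1-O(1/n)$, we have $k_1\ge k/2$ and $R_1\ge R/2$. Moreover, $E\operatorname{sign}(y_i)\tilde y_i=\sqrt{2/\pi}\,\nu_1^2/\nu$ for $i\in G$, so Lemma 1 gives

$$\nu\mu=\alpha_*\sqrt{2/\pi}+O\big(\sqrt{L/n}+\sqrt L/K_1\big)\in[\alpha/2,1].$$

On the $\mathcal F$-measurable event that these bounds on $k_1$, $R_1$ and $\mu$ hold, define

$$U^\circ=\{j\in S_1:|\mu R_1\zeta_j/\sqrt{k_1}+f_j|\le3\tau\}.$$

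Put $U^\circ=\emptyset$ otherwise. Since $\beta_j=R_1\zeta_j/\|\zeta\|$, we have $\mu|\beta_j-R_1\zeta_j/\sqrt{k_1}|\lesssim L/k$ for all $j\in S_1$, with probability $1-O(1/n)$. With that probability, therefore, $U:=S_1\setminus T$ is contained in $U^\circ$.

If $\zeta$ is standard normal given $\mathcal F$, the events $\{j\in U^\circ\}$ are conditionally independent, with probabilities $O(\tau\sqrt k/(\alpha\gamma))\le\delta$. This proves (iii). Under this reference law, $Ee^{|U^\circ|}\le e^{2\delta k}$. In the general case, the Donsker–Varadhan inequality then gives $E|U^\circ|\le3\delta k$. Hence $E|U|\lesssim\delta k$.

By subadditivity, the entropy of $U$ is $O(k\delta\log(1/\delta))=O(k\sqrt\delta)$. Let $\mathcal H$ be generated by $\mathcal F$ and $U$. It determines $T$, since $z_j$ is $\mathcal F$-measurable for $j\notin S_1$. The conditional law of $\zeta$ given $\mathcal H$ has mean divergence $O(k\sqrt\delta)$ from $N(0,I)$. By (T4), there is a vector $\zeta^\circ$, standard normal given $\mathcal H$, with $E\|\zeta-\zeta^\circ\|^2\lesssim k\sqrt\delta$. We construct it from $\zeta$, $\mathcal H$ and independent randomization, and put $u=\zeta^\circ_{S'}/\sqrt k$.

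Given everything so far, the law of the later variables listed in (i) depends only on $Z$. This proves (i). Finally,

$$\Big\|\frac\beta R-u\Big\|\le\frac{\|\beta_{P_0}\|}R+\Big|\frac{R_1}R-\frac{\|\zeta\|}{\sqrt k}\Big|+\frac{\|\zeta-\zeta^\circ\|}{\sqrt k}+\frac{\|\zeta^\circ_U\|}{\sqrt k}.$$

Each term has mean square $O(\sqrt\delta)$. Also $E|S\setminus T|\lesssim\delta k$. Markov's inequality completes the proof of (ii). ∎

### A.3. Dimension reduction

**Lemma 3.** *There is a matrix $V^\circ$ with $r-1\le\gamma^{-6}$ orthonormal columns, determined by $t$ and the conditioning variables of Lemma 2(i), with the following property. Typically, the span of the $r$ leading eigenvectors of $N(\hat\Lambda)$ has an orthonormal basis $V$ with*

$$\|V-[V^\circ,u]\|\lesssim\omega\gamma^{-9}.$$

*Proof.* Define the positive semidefinite operator

$$\mathcal K(\Lambda)=\big\langle(x^{(1)\prime}\Lambda x^{(2)})\,x^{(1)}x^{(2)\prime}\big\rangle,$$

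and put $\bar w=\langle1\rangle$ and $W=u^{(1)}u^{(2)\prime}$. The weights depend only on $T$ and the predictors, so Lemma 2(i) applies with $\mathcal K$ held fixed. Typically, $\|u^{(1)}\|^2$ and $\|u^{(2)}\|^2$ both equal $1/2+O(\omega)$. The proof has three parts.

First, we show that $W$ is nearly an eigenvector of $\mathcal K$. The $(j,l)$ entry of $\mathcal K(W)-\bar wW$ is $\sum_{a,c}u_au_cB_{acjl}$, where

$$B_{acjl}=\langle x_ax_jx_cx_l-1_{a=j}1_{c=l}\rangle,\qquad a,j\in T_1,\quad c,l\in T_2 .$$

Apply (T2) to $u^{(1)}$ and then to $u^{(2)}$. The expected norm is at most $O(L/k)$ times the largest norm of the four matrix arrangements of $B$ in which $j$ is a row index and $l$ is a column index. We bound these with the inequality $\|\langle fg'\rangle\|^2\le\|\langle ff'\rangle\|\,\|\langle gg'\rangle\|$ and the filter levels.

- *Rows $(j,a)$, columns $(l,c)$.* Center $x_ax_j$ and $x_cx_l$, and expand. The norm is $O(K_2\kappa_2+\sqrt{dK_2\kappa_2})$.
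- *Rows $(j,c)$, columns $(l,a)$.* The products $x_jx_c$ and $x_lx_a$ are entries of $h_2$, and the subtracted term is $\bar w$ times a permutation matrix. The norm is $O(K_2\kappa_2)$.
- *Rows $(j,a,c)$, column $l$.* Write the integrand as $(x_ax_j-1_{a=j})x_c\cdot x_l+1_{a=j}(x_cx_l-1_{c=l})$. The first factor is a Hermite polynomial of degree three, because $c\notin T_1$. The norm is $O(K_2\sqrt{\kappa_3}+K_2\sqrt d)$.

The fourth arrangement is symmetric to the third. Together,

$$E\|\mathcal K(W)-\bar wW\|\lesssim K_2L^4\,\frac{\sqrt d+d^{3/2}/\sqrt n}{k}\le\gamma\omega^4 .$$

So typically $\|\mathcal K(W)-\bar wW\|\le\omega^4$.

Second, we decompose $\hat\Lambda$. Write $\langle\psi(y)x^{(1)}x^{(2)\prime}\rangle=A_{\rm good}+A_{\rm out}$. Under $P_\beta$,

$$E\,\psi(y)x^{(1)}x^{(2)\prime}=c_t\,\beta^{(1)}\beta^{(2)\prime}/\nu^2,\qquad c_t=2(t/\nu)\,\phi(t/\nu)\in[1/3,1/2],$$

where $\phi$ is the standard normal density. Put $\theta=\alpha_*c_tR^2/\nu^2\in[16\gamma^3,1]$. Bernstein's inequality with a net bounds the sampling error. Lemma 1 and (A.1) bound the effect of the weights. With Lemma 2(ii), typically

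$$\|A_{\rm good}-\theta W\|\lesssim\sqrt{dL/n}+L/K_2+\omega^4\lesssim\omega^4 .$$

Let $\Lambda^\circ$ solve (3.1) with $\psi(y_i)$ replaced by 0 for $i\in G$. It does not involve the good responses. Comparison with $\Lambda=0$ shows that $\hat\Lambda$ and $\Lambda^\circ$ have Frobenius norm at most 1 and nuclear norm at most $\omega^{-2}$. The optimality conditions are

$$(\mathcal K+I)\hat\Lambda=A_{\rm good}+A_{\rm out}-\omega^2\hat\Gamma,\qquad(\mathcal K+I)\Lambda^\circ=A_{\rm out}-\omega^2\Gamma^\circ,$$

where $\hat\Gamma$ and $\Gamma^\circ$ are subgradients of the nuclear norm, of operator norm at most 1. Put $\theta_1=\theta/(1+\bar w)$ and $\Delta=\hat\Lambda-\Lambda^\circ-\theta_1W$. Then

$$(\mathcal K+I)\Delta=\mathcal E-\omega^2(\hat\Gamma-\Gamma^\circ),\qquad\|\mathcal E\|\lesssim\omega^4 .$$

Take the trace inner product with $\Delta$. By monotonicity of subgradients, $\operatorname{tr}\{(\hat\Gamma-\Gamma^\circ)'(\hat\Lambda-\Lambda^\circ)\}\ge0$. Hence

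$$\|\Delta\|_F^2\le\|\mathcal E\|\,\|\Delta\|_*+2\omega^2\|W\|_*\lesssim\omega^2. \tag{A.3}$$

Third, we pass to eigenspaces. The matrix $N^\circ=N(\Lambda^\circ)$ has at most $\gamma^{-6}$ eigenvalues above $\gamma^3$. We can thus choose $\vartheta\in[\gamma^3,2\gamma^3]$, depending only on $N^\circ$, at distance at least $\gamma^9/4$ from its spectrum. Let $V^\circ$ be an orthonormal basis of its eigenspace above $\vartheta$.

By Lemma 2(i), $E\|N^\circ u^{(j)}\|^2\le1/k$ for $j=1,2$. Let $\Pi$ project onto the orthogonal complement of $u^{(1)}$ and $u^{(2)}$ in $\mathbb R^T$. Then typically $\|N^\circ-\Pi N^\circ\Pi\|\lesssim\omega$. By (A.3), $N(\hat\Lambda)$ is within $O(\omega)$ of the orthogonal sum

$$\Pi N^\circ\Pi+\theta_1N(W).$$

The second summand has a single positive eigenvalue, $\theta_1\|u^{(1)}\|\|u^{(2)}\|\ge3\gamma^3$, with eigenvector $u+O(\omega)$. The claim follows by applying the Davis–Kahan theorem at the threshold $\vartheta$, once to $N^\circ$ and once to $N(\hat\Lambda)$. ∎

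### A.4. Proof of Theorem 1

The distribution of the output of Step 3 does not depend on the choice of orthonormal basis. We therefore use $r$ and $V$ from Lemma 3. Let $e$ be the last coordinate vector of $\mathbb R^r$, and put $f(z)=\chi(z)H(z,e)$. In Frobenius norm, $f$ is bounded by $O(M^3)$ and has Lipschitz constant $O(M^2)$. We claim that typically

$$\|\Theta(e)-\theta_3ee'\|_F\lesssim\gamma^{16},\qquad\theta_3=-\alpha_*\sqrt{2/\pi}\,R^3/\nu^3. \tag{A.4}$$

Note that $|\theta_3|\ge\gamma^4$.

*Good observations.* Batch 3 is fresh, so $z=V'x_T$ is standard normal. With $b=V'\beta/\nu$,

$$E\operatorname{sign}(y)H(z,e)=-\sqrt{2/\pi}\,(e'b)\,bb'.$$

By Lemmas 2 and 3, $b=(R/\nu)e+O(\omega\gamma^{-9})$. By the Cauchy–Schwarz inequality, inserting $\chi$ changes the expectation by $O(r^{3/2}/M)$. The sampling error has root mean square $O(M^3/\sqrt n)$, and the lost weight contributes $O(M^3/K_3)$. By (5.1), the good observations typically contribute $\theta_3ee'+O(\gamma^{16})$ to $\Theta(e)$.

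*Outliers.* Since $h_1$ was filtered, replacing $V$ by $[V^\circ,u]$ changes their contribution by $O(M^2\sqrt{rK_3}\,\omega\gamma^{-9})=O(\gamma^{16})$. It remains to bound

$$Y=\frac1n\sum_{i\notin G}w_i\operatorname{sign}(y_i)\,f(V^{\circ\prime}x_{iT},\,u'x_i).$$

Condition as in Lemma 2(i), so that only $u$ is random. The Poincaré inequality, applied entrywise, and the bound $\|\langle x_Tx_T'\rangle\|\lesssim K_3$ give

$$E\|Y-EY\|_F^2\lesssim K_3M^4/k .$$

This is a quantitative form of the near normality of random projections [Diaconis and Freedman (1984)].

The variable $u'x_i$ is normal with variance $s_i^2=\|x_{iS'}\|^2/k$. Since $h_0$ was filtered,

$$\big\langle(\|x_{S'}\|^2-|S'|)^2\big\rangle\lesssim K_3k. \tag{A.5}$$

Hence $n^{-1}\sum w_i|s_i-1|\lesssim\sqrt{K_3/k}+\omega$. Up to an error $O(\gamma^{16})$, we may thus compute $EY$ with every $u'x_i$ replaced by a standard normal variable $g$.

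For $z=z_0+ge$ with $z_0\perp e$,

$$H(z,e)=g\,(z_0z_0'-I+ee')+(g^2-1)(ez_0'+z_0e')+(g^3-3g)\,ee'.$$

As $\chi(z)$ is even in $g$, the first and last terms contribute nothing to $Ef(z)$. For the middle term, note that $|\chi(z)-\chi(z_0)|\le g^2/M^2$, and that both values vanish if $\|z_0\|>\sqrt2M$. Since $E(g^2-1)=0$, we get $\|Ef(z)\|_F\lesssim1/M$ for every $z_0$. This proves (A.4).

*Separation.* Write $\xi=\xi_0+\xi_re$ with $\xi_0\perp e$, and let $\Pi=I-ee'$. By symmetry of the Hermite tensor, $\Theta(\xi_0)e=\Theta(e)\xi_0$. So (A.4) gives

$$\|\Theta(\xi)-\Pi\Theta(\xi_0)\Pi-\xi_r\theta_3ee'\|\lesssim\gamma^{16}\|\xi\| .$$

The variable $\xi_r$ is independent of $\Theta(\xi_0)$. Typically, therefore, $\xi_r\theta_3$ is at distance at least $\gamma|\theta_3|/r$ from every eigenvalue of $\Pi\Theta(\xi_0)\Pi$, and $\|\xi\|\le\sqrt r/\gamma$. By the Davis–Kahan theorem, $\Theta(\xi)$ has a simple eigenvalue whose unit eigenvector $v$ satisfies, up to sign,

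$$\|v-e\|\lesssim\gamma^{10}r^{3/2}\lesssim\gamma .$$

It follows that $\|Vv-\beta/R\|\lesssim\gamma$. Since $R\le2t\le2\nu$, one of the multiples $j\gamma tVv$ is within $O(\gamma\nu)\le\eta(R+\sigma)$ of $\beta$. The list has $O(\gamma^{-15})$ elements, and the failure probability is $O(\gamma)\le\eta$. ∎

### A.5. Proof of Theorem 2

By Theorem 1, the initial list typically contains a vector $b_0$, supported on $T$, with $\|b_0-\beta\|\le\eta_1^2(R+\sigma)$. If $\sigma\ge\eta_1R$, this is at most $\eta\sigma$ and we are done. Assume that $\sigma<\eta_1R$. Then $\|b_0-\beta\|\le2\eta_1^2R$, Lemma 2 applies to the initial run, and typically there is a trial scale $t\in[R/2,2R]$. We follow the algorithm for this pair $(b_0,t)$.

*The filter controls the whole support.* Let $A$ be the matrix with rows $x_i'/\sqrt n$, for the outliers of batch 4 with initial weight 1. Its columns satisfy $\|A_j\|^2\le L$. Given $Z$, it is independent of $\beta$, the partition and batch 1. We use an argument from ridge leverage sampling [cf. Cohen, Musco and Musco (2017)]. Put

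$$B=A_SA_S'+8L^2I,\qquad Y_j=B^{-1/2}A_jA_j'B^{-1/2}.$$

Then $\|Y_j\|\le1/(8L)$ and $\sum_{j\in S}Y_j\preceq I$. By (T1) and Lemma 2(iii), the sums of $Y_j$ over $S\cap P_0$ and over $U^\circ$ typically have norm at most $1/4$ each. Hence $A_{S\setminus T}A_{S\setminus T}'\preceq B/2$, which rearranges to

$$A_SA_S'\preceq2A_{S'}A_{S'}'+8L^2I .$$

Multiply on both sides by $\operatorname{diag}(\sqrt{w_i})$. Since $h_1$ was filtered and $L^2\le K$,

$$\Big\|\frac1n\sum_{i\notin G}w_ix_{iS}x_{iS}'\Big\|\lesssim K. \tag{A.6}$$

The same bound then holds on $S\cup T$, and it persists when weights decrease.

*Reweighting removes almost all outliers.* Typically, all good residuals at $b_0$ are $O(\eta_1R\sqrt L)$, so (4.1) removes no good observation. An outlier that survives (4.1) is of one of three kinds.

1. It has $|x_i'(b_0-\beta)|>\sqrt{\eta_1}R$. By (A.6) on $S\cup T$, the total weight of these is $O(nK\eta_1^3)$.
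2. It has $\|x_{iS}\|^2<k/4$. By the analogue of (A.5) and $|S'|\ge k/2$, the total weight of these is $O(nK/k)$.
3. It has $\|x_{iS}\|^2\ge k/4$ and $|y_i-x_i'\beta|\le3\sqrt{\eta_1}R$. For such an $x_i$, the density of $x_i'\beta$ is $O(1/R)$, and $\beta$ is independent of $(x_i,y_i)$. By Markov's inequality, there are typically at most $n\sqrt{\eta_1}/\gamma$ of these.

The surviving outliers thus have total weight $O(\gamma^9n)\le\epsilon n$.

*Concentration steps contract.* Consider a completed step. Put $\Delta=\beta-b$, $\rho=\|\Delta\|+\sigma$ and $\Omega=J\cup S$, so that $|\Omega|\le3k$. By (A.1), the $\lceil\epsilon n\rceil$th largest good absolute residual is $O(\rho\sqrt L)$. The observations with larger absolute residuals have total weight at most $2\epsilon n$. Hence $q\lesssim\rho\sqrt L$.

We split the numerator of $g_\Omega$ into three parts.

- By (A.1), $\sum_Gr_ix_{i\Omega}=|G|\Delta+O(\rho\sqrt{kLn})$.
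- Filtering and trimming remove good weight at most $n/K+2\epsilon n$. By (A.1), this changes the sum by $O(\rho nL/K)$.
- By (A.6), the test on $J$ and the Cauchy–Schwarz inequality, the outliers contribute $O(nq\sqrt{K\epsilon})$.

The denominator is $|G|+O(n/K)$, and typically $|G|\ge\alpha n/2$. Therefore

$$\|g_\Omega-\Delta\|\lesssim\frac\rho\alpha\Big(\sqrt{kL/n}+L/K+\sqrt{K\epsilon L}\Big)\lesssim\frac{\gamma^2\rho}\alpha,$$

which is at most $\eta\rho/4$. The vector $b^+$ is a best $k$-sparse approximation of $(b+g)_\Omega$, so

$$\|b^+-\beta\|\le2\|g_\Omega-\Delta\|\le\tfrac12\|b-\beta\|+\tfrac12\eta\sigma .$$

These bounds hold simultaneously for all steps. The initial error is at most $2\|b_0-\beta\|\le R$, and the theorem follows by induction. ∎

### A.6. Proof of Corollary 1

For a candidate $b$, the good residuals of batch 5 are independent $N(0,\nu_b^2)$, where $\nu_b^2=\sigma^2+\|b-\beta\|^2$. Chi-square concentration and the Dvoretzky–Kiefer–Wolfowitz inequality show that the following typically holds for all candidates. The sum of all good squared residuals is at most $2|G|\nu_b^2$. Moreover, for every $\lambda\ge\gamma$, the sum over any set of at least $\lambda|G|$ good observations is at least $c\lambda^3|G|\nu_b^2$, where $c>0$ is absolute.

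As long as $h$ good observations are available, the smallest LTS criterion is thus at most $2|G|(\sigma+D)^2$. If the subset of the selected candidate $b$ contains $\lambda|G|$ good observations, it follows that

$$\|b-\beta\|\le\nu_b\lesssim\lambda^{-3/2}(\sigma+D).$$

In part (a), typically $|G|\ge(1+a)n/2\ge h$. Every subset of size $h$ then contains at least $an/2$ good observations, so we may take $\lambda=a/2$.

In part (b), typically $|G|\ge2h$, and there are at most $4/\alpha$ rounds. The rounds that begin with at least $h$ good observations together delete at least $|G|/2$ of them. One of these rounds therefore allows $\lambda=\alpha/8$.

In part (c), with probability at least $1-\eta$, the mean squared residual of every candidate on the verified data lies within a factor $1\pm\eta^2$ of $\nu_b^2$. The selected candidate then satisfies $\nu_b^2\le(1+3\eta^2)(\sigma^2+D^2)$. Hence $\|b-\beta\|^2\le3\eta^2\sigma^2+2D^2$. ∎
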